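# Balanced Sampling of Test Cases in Markovian Software Usage Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** If $N$ test cases are drawn independently from a Markov usage model, the number of times an operation is exercised fluctuates on the scale $\sqrt N$. We show that, for every finite absorbing Markov chain, dependent sampling can make this fluctuation polylogarithmic while each test case keeps exactly the operational distribution. With probability at least $1-1/N$, all sequences of consecutive operations, of all lengths, occur their expected number of times up to an error $O(g\log^7(nN\tau))$. Here $n$ is the number of states, $\tau$ is the largest expected time to termination, and $g$ is the mean number of occurrences of the sequence in a run that contains it ($g=1$ in acyclic models). For every program, the relative failure frequency remains unbiased, with at most twice the usual variance. If the model is acyclic and failures are triggered by one unknown sequence, its variance is $O(N^{-2}\log^{13}(nN))$. With several triggers, or with cycles, the bound contains a further term of order $1/N$, caused only by runs that meet a trigger more than once. We also show that some logarithmic factor is necessary, and that generators working forward, transition by transition, cannot achieve such a balance.

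**Keywords:** Software usage models, Markov chains, software reliability, variance reduction, balanced sampling, discrepancy.

## 1 Introduction

In statistical testing, the intended use of a program is described by a Markov chain whose arcs are program operations, and test cases are random trajectories of this chain (see [20], [8]). Since each test case follows the operational distribution $P$, the relative failure frequency estimates the unreliability without bias, whatever the faults may be. The price is sampling noise: an operation used in half of all runs appears in $N/2$ out of $N$ test cases only up to an error of order $\sqrt N$.

Gutjahr [8] reduced the noise by shifting the transition probabilities towards operations believed to be error-prone, and by reweighting the results. This requires prior information. Moreover, since the test cases remain independent, it changes only the constant in a variance of order $1/N$. In his *static* fault model, however, a fault belongs to an operation and is shared by all trajectories using it. What matters for such a fault is how often the operation occurs in the test suite as a whole. This suggests leaving the distribution of each test case alone and designing their *joint* distribution.

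Our main result (Theorem 3.1) is that, for every finite usage model, this can be done in such a way that

- each test case has exactly the distribution $P$,
- no sample mean has more than $1+\varepsilon$ times its variance under independent sampling, and
- every sequence of consecutive operations occurs its expected number of times, up to an error $O(\varepsilon^{-1/2}g\log^7(nN\tau))$, with $g,n,\tau$ as in the abstract.

No mixing, ordering or smoothness of the chain is assumed, and no information on the faults is used.

Several known techniques achieve a part of this.

- Latin hypercube sampling ([15], [18]) balances the single choices of a run when these choices are independent.
- Array-RQMC ([11]; see [6] for recent results) advances $N$ copies of a chain together, and its error bounds use the geometry of the state space. Proposition 6.3 shows that no such forward method can give our result.
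- Rotor walks [10] reproduce hitting probabilities up to an error $K/N$. Their runs do not have the distribution $P$, and $K$ is a sum over all arcs, which may be as large as the model.
- Self-balancing sequential sampling [16] attains the rate $1/N$ for a fixed target distribution by adaptively biasing the draws.
- The cube method [5] and vector balancing ([1], [9]) balance prescribed quantities. Their bounds involve the number of these quantities or the Euclidean norm of the vector they form. For arc counts, this norm is at least the square root of the length of a test case.

To our knowledge, a polylogarithmic bound for arbitrary chains with exactly distributed trajectories is new even for single arcs.

The proof has two parts. First, the trajectories are generated from coarse to fine time scales, each decision being spread over many small Gaussian steps that nearly cancel across the suite. Here we borrow correlated small steps from Bansal [2], measure-valued martingales from Eldan [7], and walks with a Gaussian stationary distribution from Liu, Sah and Sawhney [13] and Chewi et al. [4]. The compromise between balance and robustness follows [9]. Second, we show that one matrix with polylogarithmic diagonal dominates the second moments of the relevant counts, whatever the past of the run. This uses factorization norms, whose role in discrepancy theory is explained in [14].

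Section 2 treats general additive functionals. Section 3 introduces usage models and states the main theorem, which is proved in section 4. Section 5 applies it to reliability estimation, and section 6 gives lower bounds.

## 2 Balanced sampling for additive functionals

Throughout, $N\ge2$ and $0<\varepsilon\le1$. The letter $C$ and the symbol $O$ refer to absolute constants. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the positive semidefinite order.

**Definition 2.1.** Random elements $X^1,\dots,X^N$ form an *$\varepsilon$-suite* for $P$ if each has the distribution $P$ and, for all nonnegative functions $f_1,\dots,f_N$,

$$E\prod_{i=1}^N f_i(X^i)\le\prod_{i=1}^N\big(E_Pf_i^{1+\varepsilon}\big)^{1/(1+\varepsilon)}.\tag{1}$$

Insert $f_i=e^{t\varphi}$ with $\varphi$ bounded and centered, and compare the terms of order $t^2$. This gives

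$$\operatorname{var}\Big(\sum_i\varphi(X^i)\Big)\le(1+\varepsilon)N\operatorname{var}_P(\varphi),\tag{2}$$

which extends by approximation to all square integrable $\varphi$.

Let $(W_k)_{k\ge0}$ be a homogeneous Markov chain with $m\ge2$ states, a fixed initial state and an absorbing state $\partial$. Suppose that, from each state, the expected time to reach $\partial$ is at most $\tau'$, where $\tau'\ge1$. Attach a vector $y(u)\in\mathbb R^d$ to each state $u$, with $y(\partial)=0$, and set

$$Y:=\sum_{k\ge0}y(W_k),\qquad\lambda:=\log(mdN\tau').$$

Expectation for the chain started in $u$ is denoted by $E_u$.

**Theorem 2.1.** Let $\Sigma$ be positive definite, with $E_u(YY^\top)\preceq\Sigma$ for every state $u$. Then there is an $\varepsilon$-suite of trajectories whose values $Y^1,\dots,Y^N$ satisfy $\sum_i(Y^i-EY)=U+R$, where

$$Ee^{\langle z,U\rangle}\le\exp\big(C\varepsilon^{-1}\lambda^5z^\top\Sigma z\big)\quad(z\in\mathbb R^d),\qquad E(R^\top\Sigma^{-1}R)\le\frac1{4N}.$$

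We use two published inequalities.

**(G)** ([3], Theorem 1.) Let $\xi^1,\dots,\xi^N$ be standard Gaussian vectors that are jointly Gaussian with covariance $\preceq(1+\varepsilon)\mathrm{Id}$. Then $E\prod_if_i(\xi^i)\le\prod_i\big(Ef_i(\xi^i)^{1+\varepsilon}\big)^{1/(1+\varepsilon)}$ for all measurable $f_i\ge0$.

**(F)** ([19], Theorem 1.2.) Consider a martingale of symmetric $d\times d$ matrices, starting at $0$, whose differences have largest eigenvalue at most $r$. The probability that its largest eigenvalue reaches $t$ while its predictable quadratic variation has norm at most $\sigma^2$ is at most $d\exp\big(-t^2/(2\sigma^2+2rt/3)\big)$.

In particular, let $G_1,G_2,\dots$ be finitely many adapted matrices with $0\preceq G_k\preceq r\,\mathrm{Id}$, and let $\bar G_k$ be the conditional mean of $G_k$ given the past. Since $G_k^2\preceq rG_k$, inequality (F) with $\sigma^2=r\mu$ and $t=2\sqrt{\mu r\kappa}+r\kappa$ yields, for $\mu,\kappa>0$,

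$$\Pr\Big\{\Big\|\sum\bar G_k\Big\|\le\mu,\ \ \Big\|\sum G_k\Big\|^{1/2}>\sqrt\mu+\sqrt{r\kappa}\Big\}\le de^{-\kappa}.\tag{3}$$

The first of three lemmas provides the cancellation between test cases.

**Lemma 2.1.** Let $A_1,\dots,A_N$ be matrices with $d$ rows and $\|A_i\|\le1$. Then there are vectors $\xi^i$ as in (G) such that $\sum_iA_i\xi^i$ has covariance $\preceq4\varepsilon^{-1}\mathrm{Id}$.

*Proof.* Put $\tilde A_i:=\sqrt\varepsilon A_i$ and $B_i:=(\mathrm{Id}-\frac14\tilde A_i^\top\tilde A_i)^{1/2}$. Take independent standard Gaussian vectors $V_0,\zeta_1,\dots,\zeta_N$, and define

$$\xi^i:=B_i\zeta_i-\tfrac12\tilde A_i^\top V_{i-1},\qquad V_i:=V_{i-1}+\tilde A_i\xi^i,\qquad\zeta_i':=2B_i\xi^i-\zeta_i.$$

Expanding the squares gives

$$|V_i|^2+|\zeta_i'|^2-|V_{i-1}|^2-|\zeta_i|^2=4\big\langle\xi^i,\ \xi^i-B_i\zeta_i+\tfrac12\tilde A_i^\top V_{i-1}\big\rangle=0.$$

So the linear map $(V_{i-1},\zeta_i)\mapsto(V_i,\zeta_i')$ is orthogonal. By induction, $(V_i,\zeta_1',\dots,\zeta_i')$ is standard Gaussian. Hence $\xi^i$ has covariance $B_i^2+\frac14\tilde A_i^\top\tilde A_i=\mathrm{Id}$.

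Furthermore, $\xi^i=\frac12B_i^{-1}(\zeta_i+\zeta_i')$, and both $(\zeta_i)_i$ and $(\zeta_i')_i$ are standard Gaussian. Thus the joint covariance is $\preceq(1-\varepsilon/4)^{-1}\mathrm{Id}\preceq(1+\varepsilon)\mathrm{Id}$. Finally, $\sum_iA_i\xi^i=(V_N-V_0)/\sqrt\varepsilon$. □

After a linear change of coordinates, we may assume $\Sigma=\mathrm{Id}$ for the rest of this section. Put $\phi(u):=E_uY$ and

$$\Delta_k:=\phi(W_{k+1})-E(\phi(W_{k+1})\mid W_k)=\phi(W_{k+1})-\phi(W_k)+y(W_k).$$

These are martingale differences. Since $|\phi|\le1$,

$$Y=\phi(W_0)+\sum_{k\ge0}\Delta_k,\qquad|\Delta_k|\le2,\qquad E_u\sum_{k\ge0}\Delta_k\Delta_k^\top\preceq\mathrm{Id}.\tag{4}$$

From any state, absorption occurs within $\lceil2\tau'\rceil$ steps with probability at least $1/2$. We can therefore fix a horizon $H=2^J\le C\tau'\lambda$, with $J\ge1$, such that $\Pr\{W_H\ne\partial\}\le1/(8dN^3)$.

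For $0\le j\le J$, the *skeleton* $\mathcal S_j$ consists of the states at the multiples of $2^{J-j}$ in $[0,H]$. Let $\mathcal I_0:=\{[0,H)\}$. For $j\ge1$, let $\mathcal I_j$ consist of the intervals $[a,b)$ between consecutive times of $\mathcal S_{j-1}$. Each $I\in\mathcal I_j$ carries one *new state* of $\mathcal S_j$: this is $W_H$ if $j=0$, and the state at the midpoint of $I$ otherwise. Define

$$D_I:=\sum_{k\in I}\Delta_k,\qquad D_I^j:=E(D_I\mid\mathcal S_j),\qquad Z_j:=\sum_{I\in\mathcal I_j}D_I^j(D_I^j)^\top.$$

By the Markov property, $D_I^j$ depends only on the two end states and the new state of $I$.

**Lemma 2.2.** For each integer $\kappa\ge J$ and each $j$,

$$\Pr\{\|Z_j\|>121\kappa^3\}\le\pi:=\big(Hm^2+(J+1)d\big)e^{-\kappa}.$$

*Proof.* Fix a unit vector $z$ and an initial state, and put $S_t:=\sum_{k<t}\langle z,\Delta_k\rangle$. By (4) and Kolmogorov's inequality, $|S_t|$ reaches $2$ with probability at most $1/4$. When it first does so, it is less than $4$. The strong Markov property gives $\Pr\{\sup_t|S_t|\ge4r\}\le4^{-r}$ for integers $r\ge1$. Hence, for any event $A$ of probability at least $e^{-\kappa}$,

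$$E(|S_t|\mid A)\le4\kappa+e^\kappa\sum_{r\ge\kappa}4^{1-r}\le8\kappa.$$

For $I=[a,b)$, it follows that $|D_I^j|\le8\kappa$ unless the observed values of the new state and of $W_b$ have joint probability less than $e^{-\kappa}$ given $W_a$. The probability that this exception occurs for some $I\in\mathcal I_j$ is at most $Hm^2e^{-\kappa}$.

Next, put

$$\Pi_I:=E(D_ID_I^\top\mid W_a)=E\Big(\sum_{k\in I}\Delta_k\Delta_k^\top\,\Big|\,W_a\Big)\preceq\mathrm{Id},\qquad\Pi^j:=\sum_{I\in\mathcal I_j}\Pi_I.$$

We have $\|\Pi^0\|=\|\Pi^1\|\le1$. If $I',I''$ are the halves of $I$, then $\Pi_{I'}+\Pi_{I''}$ has norm at most $2$, and its conditional mean at time $a$ is $\Pi_I$. Apply (3) to these matrices, in their time order, one level after another. Except with probability $Jde^{-\kappa}$, this gives $\|\Pi^j\|^{1/2}\le1+J\sqrt{2\kappa}$.

Finally, apply (3) to $G_I:=D_I^j(D_I^j)^\top\mathbf 1\{|D_I^j|\le8\kappa\}$. By Jensen's inequality, its conditional mean at time $a$ is $\preceq\Pi_I$. Outside all the exceptional events,

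$$\|Z_j\|^{1/2}\le1+J\sqrt{2\kappa}+8\kappa^{3/2}\le11\kappa^{3/2}.\qquad\square$$

The third lemma replaces a random choice by many small steps, which imitate the Wright–Fisher diffusion. Let $\eta:=2^{-\kappa}$, and let $q$ be a probability vector on the $m$ states. For $u<v$, take independent standard Gaussian variables $\xi_{uv}$ and put $x_{uv}:=\eta\sqrt{q_uq_v}\,\xi_{uv}$. Let $\bar x_{uv}$ be $x_{uv}$ truncated at $\pm\min(q_u,q_v)/m$. With $e_u$ denoting the unit vectors, a *small step* replaces $q$ by

$$q':=q+\sum_{u<v}\bar x_{uv}(e_u-e_v).$$

**Lemma 2.3.** The vector $q'$ is a probability vector with mean $q$ and with support inside that of $q$. Moreover, $q'-q=\eta L+\rho$, where $L$ is linear in the $\xi_{uv}$ with covariance $\operatorname{diag}(q)-qq^\top$, and where $E\rho=0$ and $E\|\rho\|_1^2\le3m^6\eta^4$. If $q^*$ results from $4\kappa\eta^{-2}$ small steps and $v$ is drawn from $q^*$, then

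$$E\|e_v-q^*\|_1^2\le28m^6\eta^2.$$

*Proof.* The first assertion follows from the size and the symmetry of the truncation. Let $\eta L$ be the sum without truncation. The covariance of $L$ is $\sum_{u<v}q_uq_v(e_u-e_v)(e_u-e_v)^\top=\operatorname{diag}(q)-qq^\top$. Truncating $x$ at $\pm c$ changes it by at most $x^2/c$. Thus $|x_{uv}-\bar x_{uv}|\le m\eta^2\xi_{uv}^2$, which gives the bound on $\rho$.

Put $\theta(q):=1-|q|^2=E|L|^2$. Since $|a+b|^2\ge\frac12|a|^2-|b|^2$,

$$E\theta(q')=\theta(q)-E|q'-q|^2\le(1-\eta^2/2)\,\theta(q)+3m^6\eta^4.$$

Iteration gives $E\theta(q^*)\le e^{-2\kappa}+6m^6\eta^2\le7m^6\eta^2$. Finally, $E\|e_v-q^*\|_1^2=4E(1-q_v^*)^2\le4E\theta(q^*)$. □

*Proof of Theorem 2.1.* Let $\Lambda:=121\kappa^3$, where the integer $\kappa\ge J$ will be fixed at the end.

*Construction.* In rounds $j=0,\dots,J$, we determine the skeletons $\mathcal S_j$ of all $N$ copies. At the beginning of round $j$, for each copy $i$ and each $I\in\mathcal I_j$, let $q_I^i$ be the conditional distribution of the new state of $I$, given the states of copy $i$ already determined. All these vectors make $4\kappa\eta^{-2}$ simultaneous small steps. Then the new states are drawn independently from the resulting vectors. After round $J$, the copies are continued independently beyond time $H$.

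It remains to specify the joint distribution of the Gaussian variables in a small step. Associate with copy $i$ the following distribution $\mu^i$ on trajectories: keep the states already determined, draw the new states independently from the current $q_I^i$, and complete the trajectory according to the chain conditioned on $\mathcal S_j$. By (4), the mean of $Y$ under $\mu^i$ is

$$\mu^i(Y)=\phi(W_0)+\sum_{I\in\mathcal I_j}\sum_vq_I^i(v)\,D_I^j(v).$$

Here $D_I^j(v)$ is the value of $D_I^j$ when the new state is $v$; its norm is at most twice the length of $I$.

Let $\xi^i$ collect all Gaussian variables used by copy $i$ in the next step. Given the past, it will be a standard Gaussian vector. By Lemma 2.3, the step changes $\mu^i(Y)$ by $\eta A_i\xi^i+r_i$, where $A_i$ is determined by the past, $r_i$ has conditional mean zero, and

$$A_iA_i^\top=\sum_I\operatorname{Cov}_{q_I^i}(D_I^j)\preceq\mu^i(Z_j),\qquad E|r_i|^2\le12H^2m^6\eta^4.\tag{5}$$

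Call copy $i$ *regular* at this step if $\|A_i\|^2\le2\Lambda$. For the regular copies, choose the $\xi^i$ by Lemma 2.1, applied to $A_i/\sqrt{2\Lambda}$. Choose the other $\xi^i$ independently.

*The suite property.* Given $\mathcal S_{j-1}$, the new states of $\mathcal S_j$ are independent. So $\mu^i$ does not change when a round begins. In a small step, the vectors $q_I^i$ of *one* copy move independently, each with mean zero. Hence $\mu^i$ is a martingale with respect to the history of the whole construction. It starts at the distribution of the chain and ends at the point mass of the $i$th trajectory. Each trajectory therefore has the correct distribution.

For bounded $f_i\ge0$, the product $\prod_i\mu^i(f_i^{1+\varepsilon})^{1/(1+\varepsilon)}$ is a supermartingale. This follows from (G) at the small steps, and from Jensen's inequality at the independent draws. Comparing its first and last values proves (1) for bounded functions. Monotone convergence gives the general case.

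*The main term.* The sum $\sum_i(Y^i-EY)$ is the total change of $\sum_i\mu^i(Y)$. Let $U$ be the sum, over all small steps, of $\eta\sum_{i\text{ regular}}A_i\xi^i$. Given the past, each summand is centered Gaussian with covariance $\preceq8\Lambda\varepsilon^{-1}\eta^2\mathrm{Id}$. There are $4(J+1)\kappa\eta^{-2}$ steps, so

$$Ee^{\langle z,U\rangle}\le\exp\big(16(J+1)\kappa\Lambda\varepsilon^{-1}|z|^2\big).\tag{6}$$

*The remainder.* Always $\|Z_j\|\le4H^2$. Thus (5) gives $\|A_i\|^2\le\Lambda+4H^2\mu^i\{\|Z_j\|>\Lambda\}$. If copy $i$ is not regular, it follows that $\|A_i\|^2\le8H^2\mu^i\{\|Z_j\|>\Lambda\}$. Since $\mu^i$ is a martingale, Lemma 2.2 yields

$$E\big(|A_i\xi^i|^2\,\mathbf 1\{i\text{ not regular}\}\big)\le8dH^2\pi.$$

Let $R^i$ be the part of the change of $\mu^i(Y)$ not included in $U$. It is a sum of martingale differences of four kinds: the terms $r_i$, the terms $\eta A_i\xi^i$ at non-regular steps, the draws that end the rounds, and the continuation beyond $H$. By Lemma 2.3, a term of the third kind has second moment at most $112H^2m^6\eta^2$. By (4), the last term has second moment at most $d\Pr\{W_H\ne\partial\}$. Altogether,

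$$E|R^i|^2\le C(J+1)\kappa H^2(m^6\eta^2+d\pi)+\frac1{8N^3}.$$

The numbers $H,J,m,d,N$ are at most $e^{O(\lambda)}$, whereas $\eta$ and $\pi$ decrease exponentially in $\kappa$. So some $\kappa=O(\lambda)$ with $\kappa\ge J$ makes the right side at most $1/(4N^3)$. Then $R:=\sum_iR^i$ satisfies $E|R|^2\le1/(4N)$, and (6) is the asserted bound on $U$. □

## 3 Markov usage models

As in [8], a *usage model* is a Markov chain with transition probabilities $p(u,v)$, transient states $1,\dots,n-1$ and an absorbing state $n$. A test case is a trajectory from state $1$ to its first visit of $n$, and $P$ denotes its distribution. Let $\tau$ be the maximum, over all initial states, of the expected number of transitions until absorption. Put

$$\ell:=\log(nN\tau).$$

A *word* is a path $w=(w_0,\dots,w_k)$ of length $|w|=k\ge1$ in the transition graph, with $w_0,\dots,w_{k-1}\ne n$. States and arcs may be repeated. We also regard $w$ as a string of $k$ arcs, and write $p(w)$ for the product of their probabilities. Let $M_w(x)$ be the number of occurrences of $w$ as a block of consecutive arcs in the path $x$. Occurrences may overlap.

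Let $g_w\ge1$ be the expectation of $M_w$ for a trajectory that starts in $w_0$ and is conditioned to begin with $w$. Whenever an occurrence of $w$ is completed, the strong Markov property gives the same probability for a further one. Hence, from any initial state $v$ and given $M_w\ge1$, the count $M_w$ is geometric with mean $g_w$. In particular,

$$E_vM_w=g_w\Pr\nolimits_v\{M_w\ge1\},\qquad E_vM_w^2\le2g_wE_vM_w.\tag{7}$$

Thus $g_w$ is the natural unit for counting $w$. In an acyclic model, $g_w=1$ for all words. Counting visits and prefixes, we also obtain

$$E_PM_w\le\tau p(w),\qquad\sum_{w:\,w_0=v}p(w)\le\tau,\qquad\sum_wE_PM_w\le\tau^2.\tag{8}$$

**Theorem 3.1.** For every usage model, every $N\ge2$ and every $0<\varepsilon\le1$, there is an $\varepsilon$-suite $X^1,\dots,X^N$ for $P$ with the following properties.

(a) For every word $w$,

$$\operatorname{var}\Big(\sum_{i=1}^NM_w(X^i)\Big)\le C\varepsilon^{-1}\ell^{13}g_w^2.$$

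(b) With probability at least $1-1/N$, all words $w$ simultaneously satisfy

$$\Big|\sum_{i=1}^NM_w(X^i)-NE_PM_w\Big|\le C\varepsilon^{-1/2}\ell^7g_w.$$

We call such a suite *balanced*.

## 4 Word counts in Markov chains

To apply Theorem 2.1, we need a dominating matrix $\Sigma$ with a small diagonal. For a finite real matrix $M$, let $\gamma(M)$ be the minimum of $\max_u|a_u|\cdot\max_v|b_v|$ over all representations $M(u,v)=\langle a_u,b_v\rangle$. We use the following standard facts (see [12], [14]).

- $\gamma$ is a norm, and it is submultiplicative under entrywise products.
- It does not increase if rows or columns are deleted, repeated, or multiplied by numbers in $[0,1]$.
- For a block diagonal matrix, it is the maximum over the blocks. In particular, a matrix testing the equality of a row label and a column label has $\gamma\le1$.
- $\gamma(M)$ is the maximum, over probability vectors $\sigma$ and $\rho$, of the sum of the singular values of $\big(\sqrt{\sigma_u}\,M(u,v)\sqrt{\rho_v}\big)_{u,v}$.

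**Proposition 4.1.** Consider a finite Markov chain with $s$ transient states. For transient $u,v$, let $h(u,v)$ be the probability that the chain started in $u$ visits $v$, time $0$ included. Then $\gamma(h)\le2(1+\log s)$.

*Proof.* We have $h(u,v)=G(u,v)/G(v,v)$, where $G(u,v)$ is the expected number of visits to $v$ from $u$. Let $B$ be a set of transient states. Splitting the visits at the first entrance into $B$ gives

$$h(u,v)=h_B(u,v)+\sum_{b\in B}\Pr\nolimits_u\{B\text{ is first entered at }b\}\,h(b,v),$$

where $h_B$ accounts for the visits before that entrance. So $h-h_B$ has rank at most $|B|$, and

$$0\le h_B(u,v)\le\Pr\nolimits_u\{v\text{ is visited strictly before }B\}.$$

Fix probability vectors $\sigma,\rho$. Let $B$ consist of $k\ge0$ independent draws from $\rho$, and let $v$ be one further draw. On any trajectory, at most one of these $k+1$ draws is visited strictly before all the others. By symmetry,

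$$E\sum_{u,v}\sigma_u\rho_v\,h_B(u,v)^2\le\frac1{k+1}.$$

Thus $\big(\sqrt{\sigma_u}\,h(u,v)\sqrt{\rho_v}\big)$ has an approximation of rank at most $k$ with squared Frobenius error at most $1/(k+1)$. Its singular values $s_1\ge s_2\ge\cdots$ therefore satisfy $\sum_{i>k}s_i^2\le1/(k+1)$. Taking $k=\lfloor j/2\rfloor$ gives $s_j\le2/j$. Now sum over $j\le s$. □

Apply this to the chain that moves from each node of a rooted forest to its parent. It shows that the ancestor relation on $s$ nodes, equality included, has $\gamma\le2(1+\log s)$. The same bound follows for the prefix and suffix relations on $s$ strings, and for the relation $\le$ on $s$ numbers. We refer to all of these as *order matrices*.

Put $\delta:=e^{-\ell}$, and let $\mathcal W$ be the set of words with $p(w)\ge\delta$. This set is nonempty and closed under taking subwords. By (8), it has at most $n\tau/\delta$ elements, each of length at most $\tau/\delta$.

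A *window* is a word whose proper prefixes all lie in $\mathcal W$, and which ends in $n$ or does not itself lie in $\mathcal W$. There are at most $n(n+|\mathcal W|)=e^{O(\ell)}$ windows. For a path $x$, define

$$Y(x):=\big(M_w(x)/g_w\big)_{w\in\mathcal W}.$$

**Proposition 4.2.** Let $\mathcal U$ consist of the windows and of the concatenations of two windows. The matrix $(Y_w(x))_{x\in\mathcal U,\,w\in\mathcal W}$ has $\gamma=O(\ell^4)$.

*Proof.* There are $e^{O(\ell)}$ rows and columns, so each order matrix below has $\gamma=O(\ell)$. Call an arc *major* if its probability exceeds $1/2$, and *minor* otherwise. Each $x\in\mathcal U$ contains at most $r=O(\ell)$ minor arcs. The major arcs form a graph of out-degree at most one; its cycles will be called major cycles. By the triangle inequality, we may treat three groups of columns separately.

*Words containing a minor arc.* Write $w=\alpha\beta\omega$, where $\beta$ extends from the first to the last minor arc of $w$. Write $x=\alpha_i\beta_{ij}\omega_j$, where $\beta_{ij}$ extends from the $i$th to the $j$th minor arc of $x$. Then

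$$M_w(x)=\sum_{1\le i\le j\le r}\mathbf 1\{\beta=\beta_{ij}\}\;\mathbf 1\{\alpha\text{ is a suffix of }\alpha_i\}\;\mathbf 1\{\omega\text{ is a prefix of }\omega_j\},$$

where undefined terms are zero. Each term has $\gamma=O(\ell^2)$, so the sum has $\gamma=O(\ell^4)$. Division by $g_w\ge1$ does not increase this.

Any other word can occur only inside one of the at most $r+1$ maximal blocks of major arcs of $x$. It is therefore enough to prove the bound $O(\ell^3)$ when the rows $x$ are such blocks. A block is determined by its first state $x_0$ and its length. By the definition of a window, it satisfies $p(x)\ge\delta^2/4$.

*Major words starting outside the major cycles.* Deleting the arcs of these cycles from the graph of major arcs leaves a forest directed towards its roots. If $\operatorname{dep}$ denotes the distance to the root, then

$$M_w(x)=\mathbf 1\{w_0\text{ is an ancestor of }x_0\}\;\mathbf 1\{|w|-\operatorname{dep}(w_0)\le|x|-\operatorname{dep}(x_0)\}.$$

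This matrix has $\gamma=O(\ell^2)$.

*Major words starting on a major cycle.* A block meets at most one such cycle. So the matrix is block diagonal, and we may fix one cycle. Let it have length $c$ and probability $1-\theta$, where $\theta>0$ by transience. After an occurrence of $w$, every further lap produces another one. Hence $g_w\ge1/\theta$.

Replace $x$ by its part on the cycle, and label the states along the cycle by $0,\dots,c-1$. Then

$$M_w(x)=\sum_{t\ge0}\mathbf 1\{x_0\le w_0+tc\}\;\mathbf 1\{w_0+tc+|w|\le x_0+|x|\}.$$

Since $(1-\theta)^{\lfloor|x|/c\rfloor}\ge\delta^2/4$, only $O(\ell/\theta)$ values of $t$ contribute. Each term has $\gamma=O(\ell^2)$. Division by $g_w$ gives $O(\ell^3)$. □

We now express $Y$ as an additive functional. At each time $k$ before absorption, exactly one window begins; call it $W_k$. From absorption on, put $W_k:=\partial$. The end times of these windows are nondecreasing stopping times, and $W_0,\dots,W_k$ record precisely the trajectory up to the end of $W_k$. So $(W_k)$ is a homogeneous Markov chain. Started in a window $u$ with last state $v$, it is the window sequence of $uX'$, where $X'$ is a trajectory of the usage model started in $v$. Its expected absorption times are at most $\tau/\delta+1+\tau$.

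Set $y(u)_w:=\mathbf 1\{w\text{ is a prefix of }u\}/g_w$ for $w\in\mathcal W$. Then $Y=\sum_ky(W_k)$.

**Proposition 4.3.** There is a positive definite $\Sigma$ with $\Sigma_{ww}=O(\ell^8)$ for all $w\in\mathcal W$, such that $E_u(YY^\top)\preceq\Sigma$ for every window $u$.

*Proof.* For a transient state $v$ of the usage model, $E_vY_w=h(v,w_0)E_{w_0}Y_w$. The last factor is at most $1$ by (7). Proposition 4.1 therefore gives

$$E_vY_w=\langle a_v,b_w\rangle,\qquad|a_v|\le1,\quad|b_w|=O(\ell).\tag{9}$$

Together with Proposition 4.2, this provides a matrix $B$, with rows indexed by $\mathcal W$ and of norm $O(\ell^4)$, such that the ellipsoid $\mathcal E:=\{Bc:|c|\le1\}$ contains all vectors $E_vY$ and all $Y(x)$ with $x\in\mathcal U$.

Let $u$ be a window with last state $v$. If $v=n$, then $Y=Y(u)\in\mathcal E$. Otherwise, let $u'$ be the first window of the continuation $X'$. An occurrence of a word of $\mathcal W$ that begins within $u$ cannot extend beyond $u'$. Hence

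$$Y(uX')=Y(uu')-Y(u')+Y(X').$$

In both cases $E_uY\in3\mathcal E$ and, with the last term equal to zero for $v=n$,

$$E_u\langle z,Y\rangle^2\le8|B^\top z|^2+2E_v\langle z,Y\rangle^2.\tag{10}$$

To bound this last term, put $Y^{(k)}:=\sum_{t\ge k}y(W_t)$. Telescoping gives

$$\langle z,Y\rangle^2=\sum_k\langle z,y(W_k)\rangle\,\langle z,Y^{(k)}+Y^{(k+1)}\rangle.$$

Let $\psi_w$ be the expectation of $Y^{(0)}+Y^{(1)}$ for a trajectory conditioned to begin with $w$. This condition depends only on $W_0$. So $\psi_w$ is a sum of two averages of vectors $E_uY$, and we can write $\psi_w=Bc_w$ with $|c_w|\le6$. By the Markov property and (9),

$$E_v\langle z,Y\rangle^2=\sum_wz_w\,(E_vY_w)\,\langle z,\psi_w\rangle=\Big\langle a_v\otimes B^\top z,\ \sum_wz_w\,b_w\otimes c_w\Big\rangle.$$

The right side is at most $\frac12|B^\top z|^2+\frac12z^\top\Gamma z$, where $\Gamma$ is the Gram matrix of the vectors $b_w\otimes c_w$. This matrix does not depend on $v$, and $\Gamma_{ww}=O(\ell^2)$. By (10), we may take $\Sigma:=9BB^\top+\Gamma+\mathrm{Id}$. □

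*Proof of Theorem 3.1.* Add to the window chain an initial state with $y=0$, from which it moves to the first window of a test case. The bound of Proposition 4.3 holds for this state by averaging. So Theorem 2.1 applies, with $\lambda=O(\ell)$. Since the window sequence determines the test case, we obtain an $\varepsilon$-suite for $P$.

Let $w\in\mathcal W$. The deviation of its total count from the mean is $g_w(U_w+R_w)$, where

$$Ee^{tU_w}\le\exp(C\varepsilon^{-1}\ell^{13}t^2),\qquad R_w^2\le\Sigma_{ww}\,R^\top\Sigma^{-1}R.$$

This proves (a) for these words. By a union bound, all $|U_w|$ are $O(\varepsilon^{-1/2}\ell^7)$, except with probability $1/(4N)$. By Markov's inequality, all $|R_w|$ are $O(\ell^4)$, except with probability $1/(4N)$.

Now let $w\notin\mathcal W$. By (8), $E_PM_w\le1/N$. So (2) and (7) bound the variance in (a) by $4g_w$.

For (b), note that such a word begins with a window $u\notin\mathcal W$. Let $K_u$ be the number of test cases containing $u$. Each contains it with probability at most $1/N$, so (1) gives $E2^{K_u}\le(1+3/N)^N\le e^3$. Thus $K_u=O(\ell)$ for all these windows, except with probability $1/(4N)$.

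Furthermore, the geometric distribution of the counts and (8) give

$$\sum_wP\{M_w>tg_w\}\le e^{1-t}\sum_wP\{M_w\ge1\}\le\tau^2e^{1-t}.$$

Hence $M_w(X^i)=O(\ell g_w)$ for all $i$ and all words, except with probability $1/(4N)$. Outside the last two exceptional events, every $w\notin\mathcal W$ has total count $O(\ell^2g_w)$, and its expected total count is at most $1$. Adding the four exceptional probabilities proves (b). □

**Remark 1.** Given exact real arithmetic with square roots, and exact uniform and Gaussian random numbers, a balanced suite can be generated with an expected number of operations polynomial in $n$, $N$ and $\tau$. Indeed, the window chain, the horizon and the number of small steps have polynomial size. The conditional distributions and moments are obtained from matrix products and linear equations. The matrix $\Sigma$ is found from the semidefinite program that minimizes $\max_w\Sigma_{ww}$ subject to $\Sigma\succeq E_u(YY^\top)$ for all $u$. An approximate solution suffices, since one may add $\mathrm{Id}$. The degree of the polynomial is large, and we make no claim of practical efficiency.

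**Remark 2.** If only single arcs are to be balanced, the exponent $13$ can be replaced by $7$. Use the chain of consecutive arcs in place of the window chain. Then $(E_uY_w)$ is itself a matrix of hitting probabilities, and the telescoping argument in Proposition 4.3 gives $\Sigma_{ww}=O(\ell^2)$.

## 5 Estimators for program unreliability

Following [8], let $c(x,F)$ be $1$ if a program with functionality $F$ fails on the trajectory $x$, and $0$ otherwise. Its unreliability is $Z(F):=E_Pc(X,F)$. For a balanced suite, put

$$\hat Z:=\frac1N\sum_{i=1}^Nc(X^i,F).$$

Let $b:=C\varepsilon^{-1}\ell^{13}$ be the factor in Theorem 3.1(a). We say that $F$ has the finite *trigger set* $\mathcal T$ if the program fails exactly on the trajectories that contain a word of $\mathcal T$.

**Proposition 5.1.** For every $F$, the estimator $\hat Z$ is unbiased, and

$$\operatorname{var}(\hat Z)\le\frac{(1+\varepsilon)Z(F)(1-Z(F))}N,\qquad\Pr\{\hat Z=0\}\le(1-Z(F))^{N/(1+\varepsilon)}.$$

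If $F$ has the trigger set $\mathcal T$, and $K:=\sum_{w\in\mathcal T}M_w$, then also

$$\operatorname{var}(\hat Z)\le\frac{2b}{N^2}\Big(\sum_{w\in\mathcal T}g_w\Big)^2+\frac4N\,E_P\big(K(K-1)\big).\tag{11}$$

*Proof.* Unbiasedness holds because each $X^i$ has the distribution $P$. The next two assertions are (2), and (1) with $f_i=1-c(\cdot,F)$. For (11), write $c=K-(K-1)_+$. By Theorem 3.1(a), the standard deviation of $\sum_iK(X^i)$ is at most $\sqrt b\sum_{w\in\mathcal T}g_w$. Apply (2) to $(K-1)_+$, whose square is at most $K(K-1)$. □

So the usual confidence statement after a failure-free test remains valid for every program, with $N/(1+\varepsilon)$ in place of $N$. In an acyclic model with one trigger, of any length, the last term of (11) vanishes and the variance is $O(b/N^2)$. The same suite serves for all triggers.

In the static model of [8], the triggers are arcs, and under the prior $Q$ each arc $e$ is faulty independently with probability $f(e)$. Put $s:=\sum_ef(e)$, and let $f(x)$ be the sum of $f(e)$ over the arcs of $x$.

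**Corollary.** For an acyclic usage model with the static prior,

$$E_Q\big(\operatorname{var}(\hat Z)\big)\le\frac{2b(s+s^2)}{N^2}+\frac4N\,E_P\big(f(X)^2\big).$$

*Proof.* In (11), use $g_w=1$, $E_Q|\mathcal T|^2\le s+s^2$ and $E_Q\big(K(x)(K(x)-1)\big)\le f(x)^2$. □

**Remark 3.** The term of order $1/N$ is here of *second* order in the fault probabilities. A probability shift cannot achieve this in general. By Proposition 2.1 of [8], the smallest expected variance of importance sampling with $N$ independent test cases is

$$\frac1N\Big[\Big(E_P\sqrt{E_Qc(X,F)}\Big)^2-E_Q\big(Z(F)^2\big)\Big].$$

Take a series of fair binary choices, each between two branches of two arcs, and let $f$ be constant. As $s\to0$, this expression is $(s/4+O(s^2))/N$. The bound of the corollary is $2bs/N^2+O(s^2)$.

## 6 The limits of balancing

First, the logarithmic factor in Theorem 3.1 cannot be replaced by a constant, even if the test cases are not required to have the distribution $P$.

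**Proposition 6.1.** There is a $c_0>0$ such that, for all large $N$, some acyclic model with $2N+2$ states has the following property. For any $N$ random test cases, there is a word $w$ with

$$E\Big(\sum_iM_w(X^i)-NE_PM_w\Big)^2\ge c_0\log N.$$

*Proof.* Take the path $a_1\to\dots\to a_N\to b_N\to\dots\to b_1$. From the initial state, the chain jumps to a uniformly chosen $a_I$. At $b_j$, it terminates with probability $1/j$ and otherwise continues along the path. The index $J$ of the exit is uniform and independent of $I$. The word leading from $a_i$ to $b_j$ occurs exactly if $I\le i$ and $J\le j$.

Represent a test case by the point $(I/N,J/N)$. Roth's theorem [17] states that, for any $N$ points in the unit square, the squared difference between $Nst$ and the number of points in $[0,s]\times[0,t]$ has integral at least $c_1\log N$, with an absolute $c_1>0$. Rounding $s$ and $t$ down to multiples of $1/N$ preserves the number of our points and changes $Nst$ by at most $2$. So the squared deviation, averaged over the $N^2$ words above, is always at least $\frac12c_1\log N-4$. Take expectations. □

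Second, a term of order $1/N$ in (11) is unavoidable for the relative failure frequency.

**Proposition 6.2.** Consider a series of $k=2N$ fair binary choices. For any joint distribution of $N$ test cases with marginals $P$, there is a trigger set of two arcs for which $\operatorname{var}(\hat Z)\ge1/(32N)$.

*Proof.* Encode the $i$th test case by $x_i\in\{\pm1\}^k$. Put $S_j:=\sum_ix_{ij}$ and $S_{jl}:=\sum_ix_{ij}x_{il}$. Then

$$\sum_{j\ne l}S_{jl}^2=\sum_{i,i'}\langle x_i,x_{i'}\rangle^2-kN^2\ge Nk^2/2.$$

So $ES_{jl}^2\ge N/2$ for some $j\ne l$. Place faults on branch $\alpha=\pm1$ of choice $j$ and on branch $\beta=\pm1$ of choice $l$. Then $4N(\hat Z-Z(F))=\alpha S_j+\beta S_l-\alpha\beta S_{jl}$. The average of its square over the four pairs $(\alpha,\beta)$ is at least $S_{jl}^2$. □

Third, the test cases cannot be generated in the order in which they are executed. A *forward generator* repeatedly selects some unfinished test cases, on the basis of the past, and extends each by one transition. These transitions may depend on each other arbitrarily, but given the whole past, each has its operational distribution. Array-RQMC is of this type.

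**Proposition 6.3.** There is an acyclic model with $2N+2$ states and an arc whose total count has variance at least $N/10$ under every forward generator.

*Proof.* The chain passes through $a_1,\dots,a_{2N}$ and terminates, except that from each $a_k$ it moves with probability $\theta=1/(2N)$ to a common state $a^*$. From $a^*$, an arc $w$ leads to termination. Thus $P\{M_w=0\}=(1-\theta)^{2N}$, and $\operatorname{var}_P(M_w)\ge1/5$.

For each test case, the probability of using $w$, given its part generated so far, is a martingale. In a step of the generator, its increment has the form $c_i(\mathbf 1_{A_i}-\theta)$, where $c_i\ge0$ is determined by the past and $A_i$ has conditional probability $\theta$. The conditional variance of the sum of the increments is at least

$$\theta\sum_ic_i^2-\theta^2\Big(\sum_ic_i\Big)^2\ge\frac\theta2\sum_ic_i^2.$$

This is at least half the sum of the individual conditional variances. Summing over the steps gives a variance of at least $\frac N2\operatorname{var}_P(M_w)$. □

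Two questions remain open. We do not know whether a logarithmic factor is needed when only single arcs are counted. Also, in models with cycles, Theorem 3.1 balances the number of *occurrences* of a word. We do not know whether the number of *test cases containing* it can be balanced equally well. This would remove the last term of (11) for a single trigger in every usage model.

## References

[1] Banaszczyk, W., "Balancing vectors and Gaussian measures of n-dimensional convex bodies", *Random Structures & Algorithms*, vol. 12, 351–360 (1998).

[2] Bansal, N., "Constructive algorithms for discrepancy minimization", in: *Proc. 51st IEEE Symp. on Foundations of Computer Science*, 3–10 (2010).

[3] Chen, W.-K., Dafnis, N., Paouris, G., "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors", *Advances in Mathematics*, vol. 280, 643–689 (2015).

[4] Chewi, S., Gerber, P., Rigollet, P., Turner, P., "Gaussian discrepancy: a probabilistic relaxation of vector balancing", arXiv:2109.08280 (2021).

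[5] Deville, J.-C., Tillé, Y., "Efficient balanced sampling: the cube method", *Biometrika*, vol. 91, 893–912 (2004).

[6] Du, J., Dick, J., Pan, Z., Zhu, H., "Fixed-horizon error rates for Array-RQMC Metropolis-Hastings", arXiv:2610.36431 (2026).

[7] Eldan, R., "Thin shell implies spectral gap up to polylog via a stochastic localization scheme", *Geom. Funct. Anal.*, vol. 23, 532–569 (2013).

[8] Gutjahr, W. J., "Importance sampling of test cases in Markovian software usage models", *Probability in the Engineering and Informational Sciences*, vol. 11, 19–36 (1997).

[9] Harshaw, C., Sävje, F., Spielman, D. A., Zhang, P., "Balancing covariates in randomized experiments with the Gram–Schmidt walk design", *J. Amer. Statist. Assoc.*, vol. 119, 2934–2946 (2024).

[10] Holroyd, A. E., Propp, J., "Rotor walks and Markov chains", *Contemporary Mathematics*, vol. 520, 105–126 (2010).

[11] L'Ecuyer, P., Lécot, C., Tuffin, B., "A randomized quasi-Monte Carlo simulation method for Markov chains", *Operations Research*, vol. 56, 958–975 (2008).

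[12] Lee, T., Shraibman, A., Špalek, R., "A direct product theorem for discrepancy", in: *Proc. 23rd IEEE Conf. on Computational Complexity*, 71–80 (2008).

[13] Liu, Y. P., Sah, A., Sawhney, M., "A Gaussian fixed point random walk", in: *Proc. 13th Innovations in Theoretical Computer Science Conf.* (2022).

[14] Matoušek, J., Nikolov, A., Talwar, K., "Factorization norms and hereditary discrepancy", *Int. Math. Res. Notices*, 751–780 (2020).

[15] McKay, M. D., Beckman, R. J., Conover, W. J., "A comparison of three methods for selecting values of input variables in the analysis of output from a computer code", *Technometrics*, vol. 21, 239–245 (1979).

[16] McNulty, Z., Raban, D., "Self-balancing sequential sampling: fast convergence with controlled predictability", arXiv:2607.20818 (2026).

[17] Roth, K. F., "On irregularities of distribution", *Mathematika*, vol. 1, 73–79 (1954).

[18] Stein, M., "Large sample properties of simulations using Latin hypercube sampling", *Technometrics*, vol. 29, 143–151 (1987).

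[19] Tropp, J. A., "Freedman's inequality for matrix martingales", *Electron. Commun. Probab.*, vol. 16, 262–270 (2011).

[20] Whittaker, J. A., Thomason, M. G., "A Markov chain model for statistical software testing", *IEEE Trans. Software Eng.*, vol. 20, 812–824 (1994).
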